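# Nearly Shortest Tours That Split Well for Every Norm of the Cluster Diameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** A finite metric space can be clustered by building a short tour and cutting it into $k$ intervals. A shortest tour can be arbitrarily bad for this purpose, but we show that every tour can be repaired. Suppose the doubling dimension is at most $\delta$, where $\delta\ge2$, and let $0<\varepsilon\le1$. Any tour can be rearranged into a single ordering that is at most $1+\varepsilon$ times as long and has the following property. For every $k$ and every monotone symmetric norm of the cluster diameters, some split into $k$ intervals is within a factor $(\delta/\varepsilon)^{O(1)}$ of the best unrestricted partition. Cluster sizes are not constrained. For fixed $\varepsilon$, the factor is constant in fixed dimension and polylogarithmic in the number of points in every metric space. Polynomial dependence on both parameters is necessary. In particular, there are spaces in which every ordering, however long, loses a factor $\Omega(\delta/\log\delta)$.

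**Keywords:** Vertex ordering; Restricted partition; Traveling salesman tour; Seriation; Diameter criterion; Symmetric norm; Doubling dimension.

## 1. Introduction

Let $V$ be a set of $n\ge2$ points with a metric $d$, and let $P^k=\{C_1,\dots,C_k\}$ be a partition of $V$ into nonempty clusters. We consider objectives

$$f(P^k)=f\big(\operatorname{diam}(C_1),\dots,\operatorname{diam}(C_k)\big),$$

where $f$ is a *monotone symmetric norm* on $\mathbb R^k$. This means that $f$ is unchanged by permuting coordinates and is nondecreasing on nonnegative vectors. Examples include:

- **Min-Diameter:** the largest diameter.
- **Min-Sum-Diameters:** the sum of the diameters.
- **Intermediate objectives:** the $\ell_p$ norm of the diameters, and the sum $\operatorname{top}_s$ of the $s$ largest diameters.

Alpert and Kahng (1997) proposed to arrange the points in a tour and to allow only *restricted partitions*, whose clusters are intervals of that tour. Their dynamic program DP-RP finds the best restricted partition for many objectives, including every $\ell_p$ norm of the diameters. The quality of the result therefore depends only on the tour. They argued that a good tour should be short and should also finish one natural cluster before entering the next. In their experiments the best construction changed with $k$ and with the data, and they left the choice of construction open.

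We show that the two requirements are compatible, and that one tour can serve all values of $k$ and all the objectives above. Call an ordering **$\alpha$-universal** if, for every $k$ and every monotone symmetric norm $f$, it has a restricted partition into $k$ clusters whose cost is at most $\alpha$ times the minimum over all partitions into $k$ clusters.

The space has *doubling dimension* at most $\delta$ if every ball can be covered by $2^\delta$ balls of half the radius. We always assume $\delta\ge2$. One may take $\delta=O(q)$ for points in $\mathbb R^q$, and $\delta=O(\log n)$ in any metric space.

**Theorem 1:** *Let $(V,d)$ have doubling dimension at most $\delta$, let $T$ be a tour of length $L$, and let $0<\varepsilon\le1$. There is a $(\delta/\varepsilon)^{O(1)}$-universal ordering of $V$ whose tour has length at most $(1+\varepsilon)L$. Given $\delta$, a randomized algorithm finds it in expected time polynomial in $n$ and in the logarithm of the ratio of the largest to the smallest distance.*

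The input $T$ may be an optimal tour or the output of any heuristic. The ordering is computed without knowing $k$ or $f$. For an $\ell_p$ objective, DP-RP then finds a split that meets the bound; for a general norm, the theorem asserts that such a split exists. Our exponent is a large absolute constant, and we make no claim about practical performance.

The form of the bound cannot be improved, apart from the exponent:

- A factor $\Omega(1/\varepsilon)$ is necessary even for four points in the plane (Remark 1).
- Factors $\Omega(\delta/\log\delta)$ and $\Omega(\sqrt{\log n}/\log\log n)$ are necessary in the worst case even when the length of the tour is unrestricted (Theorem 2).
- For tours at most twice as long as the shortest, a factor $\Omega(\log n/\log\log n)$ is necessary in the worst case for min-diameter alone (Theorem 3).

Thus the worst-case price of universality is $\delta^{\Theta(1)}$, both for arbitrary orderings and for tours within any fixed factor $1+\varepsilon$ of the shortest.

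Section 2 reviews earlier approaches. Section 3 introduces the operation used to rearrange tours, and Section 4 applies it at every scale. Section 5 constructs the splits and completes the proof of Theorem 1. Section 6 gives the lower bounds, and Section 7 concludes.

## 2. Review of Earlier Approaches

### Clustering from Tours

The use of traveling salesman tours in clustering goes back at least to Lenstra (1974); see also Climer and Zhang (2006). Shortness alone gives no guarantee on diameters.

**Remark 1:** *For $0<\varepsilon\le1/10$, there are four points in the plane for which every tour within a factor $1+\varepsilon$ of the shortest loses a factor of at least $1/(8\varepsilon)$ for min-diameter with $k=3$.*

**Proof:** Take $(\pm1,0)$ and $(0,\pm\eta)$ with $\eta=4\varepsilon$, and put $s=\sqrt{1+\eta^2}$. The perimeter tour has length $4s$. Each other tour has length $2s+2+2\eta$, which exceeds $(1+\varepsilon)4s$ because $(1+\eta/2)s<1+\eta$. A split of the perimeter into three intervals has diameter $s>1$, whereas the optimum is $2\eta$. ∎

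### Guarantees for All $k$

A hierarchy yields an ordering by listing its leaves. Charikar, Chekuri, Feder, and Motwani (2004) and Dasgupta and Long (2005) gave hierarchies within a factor 8 of the optimal diameter for every $k$. Arutyunova and Röglin (2022) showed that the best achievable factor is $3+2\sqrt2$. Lin, Nagarajan, Rajaraman, and Williamson (2010) developed a general nesting method. These results fix the objective in advance and do not control the length of the leaf order.

For a single $k$, constant factors are known for the sum of diameters (Charikar and Panigrahy 2004) and for ordered norms of the cluster radii (Herold, Kipouridis, and Spoerhase 2025).

### Tours from Partitions

Karp (1977) and Arora (1998) patch a tour so that it crosses the cells of a partition only a few times. Bartal, Gottlieb, and Krauthgamer (2016) do so in doubling metrics. In the latter two schemes the number of permitted crossings is at least exponential in the dimension.

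Imeson and Smith (2017) consider clusters whose distance to all other points is at least $\Gamma>1$ times their diameter. They show that visiting these clusters consecutively lengthens an optimal tour by a factor of at most $\min\{2,1+3/(2\Gamma)\}$. We assume no such separation.

The spacefilling curve of Platzman and Bartholdi (1989) and the sparse partition hierarchies of Jia, Lin, Noubir, Rajaraman, and Sundaram (2005) give orderings with good locality. Their length guarantees are logarithmic or polylogarithmic in $n$.

We use sparse partitions and patching as tools. Two further arguments are needed: a bound on the patching cost over all scales together, and a way to obtain exactly $k$ intervals when cluster diameters differ widely.

## 3. The Chain Formulation

Balls are closed, and a *$t$-net* is a maximal subset of $V$ with pairwise distances greater than $t$.

### 3.1 Strands and Chains

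A *strand* has two *ends* $x,y\in V$, possibly equal, and a possibly empty list of points called its *cargo*.

- Its *length* is that of the walk from $x$ through the cargo to $y$.
- Its *span* is $d(x,y)$.
- Its *diameter* is that of its ends and cargo together.

A strand is *loaded* or *empty* according to its cargo. A strand can be reversed. Two strands with a common end can be concatenated by joining their cargos and dropping that end. Concatenation increases neither total length nor total span.

A *chain* is a cyclic sequence of strands, each starting where its predecessor ends, whose cargos partition $V$. A *subchain* is a sequence of consecutive strands. Its *junctions* are the ends of these strands, its *weight* is the sum of their spans, and its diameter is that of its junctions and cargo.

We start from the chain that follows $T$. It has an empty strand for each edge of $T$, called an *original edge*, and a strand of length zero carrying each point. We will only reverse, reorder, and concatenate strands, and add empty ones. The output is obtained by reading the cargos around the final chain, starting at a junction. Two facts follow.

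- **(F1)** The cargo of every strand that ever occurs is an interval of the output.
- **(F2)** The output tour has length at most $L+E$, where $E$ is the total length of the added empty strands.

### 3.2 Sparse Partitions

The next lemma is known; see Filtser (2020). We include a proof using the exponential shifts of Miller, Peng, and Xu (2013).

**Lemma 1:** *There is $\kappa=O(\delta\log\delta)$ such that, for every $t>0$, the set $V$ has a partition into parts of diameter at most $\kappa t$ in which every ball of radius $t$ meets at most $\kappa$ parts.*

**Proof:** Give each point $y$ of a $t$-net an independent exponential variable $\theta_y$ of mean 1. Its *score* at $x$ is $\theta_y-d(x,y)/t$. Assign each $x$ to a net point of highest score.

Let $M$ be an integer. Call a net point $z$ *bad* if either of the following holds:

- $\theta_z>M$.
- Among the net points within $(M+3)t$ of $z$, more than $M$ have scores at $z$ within 4 of the highest of these scores.

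Condition on the $(M+1)$-st highest of these scores and on the points that exceed it. The $M$ excesses are independent, and each is stochastically at least an exponential variable of mean 1. Hence $z$ is bad with probability at most $e^{-M}+(1-e^{-4})^M$.

This event shares variables with at most $(8M+24)^\delta$ such events. For a suitable $M=O(\delta\log\delta)$, the Lovász local lemma gives an outcome with no bad point. The algorithm of Moser and Tardos (2010) finds one in expected polynomial time.

In this outcome each point is within $(M+1)t$ of the net point to which it is assigned. A ball of radius $t$ lies within $2t$ of some net point $z$. Any net point that receives a point of the ball is therefore within $(M+3)t$ of $z$, and its score at $z$ is within 4 of the highest. There are at most $M$ such net points. Take $\kappa=2M+2$. ∎

From now on we fix

$$u=\lceil C\kappa/\varepsilon\rceil,$$

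where $C\ge32$ is a sufficiently large absolute constant.

### 3.3 Gathering Subchains

Our basic operation collects selected subchains into a few strands with equal ends, called *bundles*. It corrects parities as in Christofides (1976).

**Lemma 2 (Gather):** *Divide a chain into subchains and select $p$ of them. Suppose each selected subchain has diameter at most $R$, and each of its two ends is within $\rho\le R$ of a set $Z\subseteq V$. Then the selected subchains can be concatenated into bundles so that:*

1. *The bundles, the unselected subchains (each intact, possibly reversed), and some new empty strands form a chain.*
2. *The bundles have diameter at most $uR/4$, and they start at distinct points of $Z$.*
3. *Every ball of radius $R$ meets the cargo of at most $\kappa$ bundles.*
4. *The added empty strands are $4p$ links of length at most $\rho$ and at most $u|Z|$ spokes of length at most $uR/4$. Half of the links are inside bundles.*

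**Proof:** At each end of each selected subchain, insert a detour of two links, to a nearest point of $Z$ and back. Include one link of each detour in the selected subchain. Its ends now lie in $Z$ and are at most $3R$ apart.

Apply Lemma 1 with $t=4R$, and label each selected subchain by the part containing its first end. For a label $A$, let $Z_A$ be the set of ends of subchains with that label, and choose $z_A\in Z_A\cap A$. Every point of $Z_A$ is within $3R$ of $A$. Thus a point of $Z$ belongs to at most $\kappa$ of the sets $Z_A$.

Regard the subchains labeled $A$ as edges on $Z_A$. Join each $z\in Z_A\setminus\{z_A\}$ to $z_A$ by one or two spokes, so that its degree becomes even. The degree of $z_A$ is then even as well, and the multigraph is connected. Concatenate along an Euler circuit from $z_A$ to obtain the bundle for $A$.

Now regard the unselected subchains and the remaining links as edges. Add a second copy of every spoke, and add the bundles as loops. All degrees are even, since for each label the spokes have the same degree parities as the removed subchains. The multigraph is connected, since the ends of each removed subchain are joined through its point $z_A$. An Euler circuit gives the new chain.

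There are at most $4\kappa|Z|$ spokes, each of length at most $(4\kappa+3)R$. The cargo of bundle $A$ is within $2R$ of $A$. This proves (3) and bounds the diameter of the bundle by $(4\kappa+4)R$. Since $u\ge32\kappa$, statements (2) and (4) follow. ∎

## 4. Repairing a Tour

For every integer $j$, put $r_j=u^{41j}$ and fix an $r_j$-net $Y_j$. Also put

$$N=u^{13},\qquad w_j=3u^{40}r_j,$$

so that $r_{j+1}\ge10w_j$.

A *$j$-component* is a connected component of the graph joining points at distance at most $u^{27}r_j$. It is *small* if it contains fewer than $N$ points of $Y_j$. The net points of a $j$-component are connected by steps of length at most $3u^{27}r_j$. Consequently:

- **(F3)** If the $j$-component of $x$ contains $m$ net points, then at least $\min\{m,N\}$ of them lie within $w_j$ of $x$. A small $j$-component has diameter at most $2w_j$.

### 4.1 The Algorithm

Figure 1 gives the outline. We maintain the following invariant.

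> At the start of stage $j$, every strand other than an original edge has diameter at most $r_j$.

| **Repair_Tour** $(V,d,T,u)$ |
|---|
| 1. Form the initial chain from $T$ |
| 2. **for** each $j$, in increasing order, with $r_j\ge\min_{x\ne y}d(x,y)$ and $r_{j+1}<\operatorname{diam}(V)$ **do** |
| 3. &emsp; Step A: gather the segments that form a dense multigraph on $Y_j$ |
| 4. &emsp; Step B: gather the passages through crowded points |
| 5. &emsp; Step C: gather the loaded strands of small $j$-components |
| 6. **return** the cargos in their order along the chain |

Figure 1. The Repair_Tour algorithm.

We now describe stage $j$, writing $r=r_j$ and $Y=Y_j$.

**Step A.** Call a strand *long* if its span exceeds $ur$. By the invariant, long strands are original edges. Their number is at most $a_j$, the number of edges of $T$ longer than $ur$.

Cut each maximal run of other strands greedily into *segments* of weight in $[ur,2ur)$, allowing one lighter segment at the end of the run. If no strand is long, start the single run anywhere. Each segment has diameter at most $4ur$, and at most $a_j+1$ segments are light.

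Represent each segment by an edge joining the points of $Y$ nearest to its two ends. While some vertex is incident to between 1 and $u^3$ remaining edges, remove these edges and call their segments *kept*. Each vertex is used at most once, so:

- **(F4)** For every $Y'\subseteq Y$, at most $u^3|Y'|$ kept segments have both ends represented in $Y'$.

Select the $p_j$ segments that are not kept, and let $Z$ consist of their representing vertices. Each of these vertices has more than $u^3$ incident selected edges, so $|Z|\le2p_j/u^3$. Apply Gather with $\rho=r$ and $R=4ur$, leaving the kept segments intact.

This adds length at most $4p_jr+u^3r|Z|\le6p_jr$. The new chain has at most $3p_j$ strands besides the long strands and those in kept segments.

**Step B.** Cut each maximal run of kept segments into *stretches* of $u^4$ segments, allowing one incomplete stretch at the end of the run. There are at most $a_j+3p_j+1$ incomplete stretches. Each stretch has weight less than $2u^5r$ and diameter at most $4u^5r$.

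Call a point *crowded* if more than $u^{12}$ kept segments have a junction within $4r$ of it. Let $Z$ now be a maximal set of crowded points with pairwise distances greater than $9r$.

In each stretch, select the subchain from the first crowded junction to the last, if it contains a strand. Each kept segment has at most two unselected portions. Concatenate each portion into one strand, called a *remnant*. Apply Gather with $\rho=9r$ and $R=4u^5r$.

All loaded strands now have diameter at most $u^6r$, so each lies in a single $j$-component.

**Step C.** Select every loaded strand in a small $j$-component, and let $Z$ be the set of net points in small $j$-components. Apply Gather with $\rho=r$ and $R=4u^6r$.

Every strand created during the stage has diameter at most $u^7r\le r_{j+1}$. The invariant is preserved.

### 4.2 The Structure of the Output

**Lemma 3:** *For every $j$ with $r_j\ge\min_{x\ne y}d(x,y)$, the output ordering satisfies:*

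- **(I)** *Every ball of radius $r_j$ is covered by at most $N$ intervals of diameter at most $r_{j+1}$.*
- **(II)** *A small $j$-component containing $m$ points of $Y_j$ is covered by at most $m$ intervals of diameter at most $r_{j+1}$.*

**Proof:** If $r_{j+1}\ge\operatorname{diam}(V)$, the single interval $V$ suffices. Otherwise stage $j$ is executed. By (F1), it is enough to count loaded strands at the end of that stage.

Fix a ball $B$ of radius $r$. After Step B, it meets the cargo of at most $2\kappa$ bundles from Steps A and B.

Suppose a remnant carries a point of $B$. Consider the strand that carried this point at the start of the stage. One of its ends, say $y$, is not crowded, since otherwise Step B would have selected it. By the invariant, every kept segment with cargo in $B$ has a junction within $r+2r+r=4r$ of $y$. There are therefore at most $u^{12}$ such segments, and at most $2u^{12}$ such remnants.

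Thus $B$ meets the cargo of at most $2u^{12}+2\kappa\le N$ strands. Step C cannot increase this number, which proves (I).

The bundles of Step C have diameter at most $u^7r$, so each lies in one $j$-component. They carry all points of the small components and start at distinct net points. This proves (II). ∎

### 4.3 The Length of the Output

Step A pays for itself, apart from its light segments, because it removes much more weight than it adds. Step B need not do so. A small relative cost at each scale would not suffice either, since the number of scales is unbounded.

The next lemma provides a single budget for all scales. It says that a curve of finite length can rarely be much thicker than a line. Packing estimates of this kind are familiar from the theory of rectifiable curves (Jones 1990).

**Lemma 4:** *For finitely many $j$, let $S_j\subseteq Y_j$ be covered by $\beta_j$ balls of radius $\Lambda_j$, where*

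$$r_j\le\Lambda_j\le r_{j+1}/12\qquad\text{and}\qquad r_j|S_j|\ge24\beta_j\Lambda_j .$$

*Then $\sum_j r_j|S_j|\le8L$.*

**Proof:** Embed $V$ isometrically in $\ell_\infty^n$, and draw the edges of $T$ as line segments. This gives a connected curve $\Gamma$ of length $L$. Let $H(t)$ be the infimum of the sum of diameters over finite covers of $\Gamma$ by sets of diameter at most $t$. The function $H$ is nonincreasing, and $0\le H\le L$.

Fix $j$ with $S_j$ nonempty; then $|S_j|\ge24$. Consider a cover by sets of diameter at most $r_j/4$.

For $x\in S_j$, the distance from $x$ takes every value in $[0,r_j/4]$ on $\Gamma$. Since this distance is 1-Lipschitz, the covering sets that meet the ball of radius $r_j/4$ about $x$ have total diameter at least $r_j/4$. No covering set meets two of these balls.

Delete all these covering sets. In their place use the $\beta_j$ given balls, with radii enlarged by $r_j/2$. The enlarged balls contain the deleted sets and have diameter at most $3\Lambda_j\le r_{j+1}/4$. Hence

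$$H(r_{j+1}/4)\le H(r_j/4)-\frac{r_j|S_j|}{4}+3\beta_j\Lambda_j\le H(r_j/4)-\frac{r_j|S_j|}{8}.$$

Summing over $j$ proves the lemma. ∎

**Lemma 5:** *The total added length satisfies $E\le\varepsilon L$.*

**Proof:** We bound each step and then sum over the stages.

*Step B.* Let $Z$ be the set used in Step B, and let $S_j$ consist of the net points within $5u^5r$ of $Z$.

If a stretch has a crowded junction, then the ends of all its segments are represented in $S_j$. By (F4), at most $u^3|S_j|/u^4=|S_j|/u$ complete stretches have a crowded junction.

Likewise, at most $u^3|S_j|$ kept segments have a junction within $4r$ of $Z$. Junctions within $4r$ of different points of $Z$ are more than $r$ apart. A segment has weight less than $2ur$, so it comes this close to at most $3u$ points of $Z$. Since every point of $Z$ is crowded,

$$u^{12}|Z|\le3u\cdot u^3|S_j|.$$

The spokes of Step B therefore have total length at most $u^7r|Z|\le3r|S_j|/u$. Including links, Step B adds at most

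$$36r(a_j+3p_j+1)+39r|S_j|/u. \tag{1}$$

To apply Lemma 4, choose a maximal subset $Z'\subseteq Z$ with pairwise distances greater than $5u^5r$. The balls of radius $\Lambda_j=10u^5r$ about $Z'$ cover $S_j$.

Each $z\in Z'$ is crowded, so more than $u^{12}$ kept segments have both ends represented within $2u^5r$ of $z$. By (F4), there are at least $u^9$ net points within that distance. These sets of net points are disjoint for different $z$ and lie in $S_j$. Thus

$$r|S_j|\ge u^9r|Z'|\ge24\Lambda_j|Z'|,$$

and Lemma 4 gives

$$\sum_j r_j|S_j|\le8L. \tag{2}$$

*Step C.* A small component is covered by fewer than $N$ balls of radius $r$. By the proof of Lemma 3, it contains fewer than $N^2$ loaded strands after Step B. Step C therefore adds at most $4N^2r+u^8Nr\le5u^{26}r$ per small component.

By (F3), a small component has diameter less than $r_{j+1}<\operatorname{diam}(V)$. Hence $T$, traversed in a fixed direction, leaves it by an edge longer than $u^{27}r$. Different components give different edges. For an edge $e$, the sum of $5u^{26}r_j$ over all $j$ with $u^{27}r_j<|e|$ is at most $10|e|/u$. Step C adds at most $10L/u$ over all stages.

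*The remaining terms.* The same geometric summation gives $\sum_j r_ja_j\le2L/u$. The stopping rule gives $\sum_j r_j\le L/u$.

Let $h_j$ count the selected segments of weight at least $ur_j$ in Step A, so that $p_j\le h_j+a_j+1$. The total span of the chain starts at $L$ and increases only when empty strands are added. Bundles have span zero, so gathering one of these $h_j$ segments removes at least $ur_j$ from the total. Therefore

$$\sum_j r_jh_j\le(L+E)/u.$$

Combining these estimates with (1), (2), and the cost $6p_jr_j$ of Step A gives $E\le C'(L+E)/u$ for an absolute constant $C'$. For $C$ sufficiently large, this implies $E\le\varepsilon L$. ∎

## 5. Splitting the Repaired Tour

Property (I) alone would replace each cluster by as many as $N$ intervals. To keep the total at $k$, we arrange that every interval is paid for by a different cluster of the given partition.

**Lemma 6:** *An ordering satisfying (I) and (II) is $u^{136}$-universal.*

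**Proof:** Fix any partition $P^k$. A cluster $Q$ with more than one point has *level* $j$ if $r_{j-1}<\operatorname{diam}(Q)\le r_j$.

We process these clusters in nonincreasing order of level, choosing intervals as we go. A cluster $Q$ of level $j$ is *protected* if the intervals chosen so far cover every point within $r_j$ of $Q$. If $Q$ is already protected when its turn comes, we do nothing. Otherwise we take $x\in Q$ and make one of two choices.

- **The $j$-component of $x$ is small.** Choose the intervals given by (II). Call all net points of the component *witnesses*.
- **The $j$-component of $x$ is not small.** Choose the intervals given by (I), at level $j+1$, for the ball of radius $r_{j+1}$ about $x$. Call $N$ net points of the component within $w_j$ of $x$ witnesses. They exist by (F3).

In both cases $Q$ becomes protected. There are at most $N$ witnesses, all within $w_j$ of $x$, and there are at least as many witnesses as new intervals.

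**Claim 1:** *A cluster containing one of these witnesses has diameter at most $r_j$.*

Otherwise it has some level $i>j$ and is already protected. Every point within $r_j$ of $Q$ is within $2r_j+w_j\le r_i$ of the witness. Then $Q$ was already protected, a contradiction.

Since the witnesses are more than $r_j$ apart, they lie in distinct clusters. These clusters are covered by the new intervals: they lie in the small component in the first case, and within $w_j+r_j\le r_{j+1}$ of $x$ in the second.

**Claim 2:** *No cluster contains witnesses from two different choices.*

Suppose a cluster contains a witness $y$ for $Q$ and a witness $y'$ from an earlier choice, made at a point $x'$ and a level $i\ge j$. Claim 1 gives $d(y,y')\le r_j$.

If the earlier choice covered a small $i$-component, that component contains $y$ and the whole $j$-component of $y$. In particular, it contains every point within $r_j$ of $Q$.

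If the earlier choice covered a ball, then every point within $r_j$ of $Q$ is within

$$2r_j+w_j+r_j+w_i\le r_{i+1}$$

of $x'$, and so lies in that ball. In either case $Q$ was already protected, a contradiction.

At the end, every uncovered point is a singleton cluster of $P^k$ that contains no witness. Give each such point its own interval. By the two claims, we have covered $V$ with at most $k$ intervals. Trim overlaps to obtain a partition. If it has fewer than $k$ intervals, split off endpoints as singletons, which does not increase the cost.

A cluster $Q$ of level $j$ caused at most $N$ intervals to be chosen. Each has diameter at most

$$r_{j+2}<u^{123}\operatorname{diam}(Q).$$

The resulting diameter vector is therefore bounded coordinatewise by a sum of $N$ permutations of $u^{123}$ times the diameter vector of $P^k$. For every monotone symmetric norm $f$, its cost is at most $Nu^{123}f(P^k)=u^{136}f(P^k)$. ∎

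**Proof of Theorem 1:** Lemmas 3 and 6 give universality with $u=O(\varepsilon^{-1}\delta\log\delta)$. Lemma 5 and (F2) give the length bound.

For the running time, we may assume $\delta=O(\log n)$. The number of stages is at most logarithmic in the ratio of the extreme distances. Suppose a stage starts with $m$ strands other than original edges. It forms at most $2n+1+m/u$ segments and ends with $O(m/u+\kappa n)$ strands. Thus there are always $O(\kappa n)$ strands. Each stage needs only nets, greedy scans, Euler circuits, and three applications of Lemma 1. ∎

## 6. Lower Bounds

Both constructions use a theorem of Erdős and Sachs (1963). For all integers $\Delta,g\ge3$, there is a connected $\Delta$-regular graph with girth at least $g$ and at most $4\Delta^g$ vertices. In this section intervals may wrap around the tour.

### 6.1 Orderings of Any Length

**Theorem 2:** *For every integer $K\ge2$, there is a metric space with doubling dimension $O(K\log K)$ and $\log n=O(K^2\log^2K)$ that has no $K$-universal ordering.*

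The space is built around a graph. Min-diameter forces the points at each vertex to stay together. Every ordering then scatters the neighbors of some vertex, and we give each vertex a norm that detects this.

**Proof:** Let $G$ be connected and $\Delta$-regular with $\Delta=32K^2+1$, girth greater than $4K+3$, and $m=K^{O(K)}$ vertices. Put

$$A=m^4,\qquad q=2\lceil\log_2m\rceil,\qquad \lambda_c=\frac{1}{2KA^c}.$$

Give the vertices $v$ distinct sets $J_v\subseteq\{1,\dots,q\}$ of size $q/2$. None of these sets contains another.

*The space.* Let $F_v$ be the set of leaves of a rooted tree of depth $q+1$, in which nodes at equal depth have equally many children. For $1\le c\le q+1$, the number of nodes at depth $c$ is

$$n_c(v)=\begin{cases}A^{4c-1}&\text{if }c\in J_v,\\ A^{4c}&\text{otherwise.}\end{cases}$$

Two leaves whose lowest common ancestor has depth $c$ are at distance $\lambda_c$.

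The *location* $V_w$ of a vertex $w$ consists of one copy of $F_v$ for each neighbor $v$ of $w$. Points in different copies at the same location are at distance $\lambda_0$. Points at different locations are at the graph distance of those locations. The space $V$ is the union of all locations, and it contains at most $m^2$ copies.

A ball of radius less than $\lambda_0$ is a point or a subtree. In the latter case it is covered by at most $A^5$ child subtrees, each of diameter at most half the radius. Larger balls are covered by the at most $m^2A^4$ subtrees at depth 1. Thus the doubling dimension is $O(\log m)$, and $\log n=O(\log^2m)$.

*A scattered neighborhood.* Suppose an ordering is $K$-universal. For $k=m$, the optimal diameter is at most $\lambda_0$. The ordering therefore splits into $m$ intervals of diameter at most $1/2$, which must be the locations.

Cut the tour between two locations to obtain a linear order on the vertices of $G$. Divide this order greedily into maximal *blocks* of diameter at most $2K$. An interval of diameter at most $2K$ meets at most two blocks, or at most four if it wraps around.

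By the girth condition, a block $B$ and its neighbors lie in an induced tree. Root this tree at a vertex of $B$. Every vertex with two neighbors in $B$ has a child in $B$, so there are at most $|B|-1$ such vertices. Summing over blocks shows that some vertex $t$ has all its neighbors in different blocks. Hence:

> An interval of diameter at most $2K$ meets at most four locations adjacent to $t$.

*The norm.* Define a partition as follows. The locations adjacent to $t$ form one cluster, of diameter 2. This cluster contains all copies of $F_t$. Split each remaining copy of a set $F_v$ into its subtrees at some depth $c\in J_v\setminus J_t$.

Let $k\le A^{4q}$ be the number of clusters, and let $y$ be their diameter vector. Besides the entry 2, it has at most $m^2A^{4c-1}$ entries equal to $\lambda_c$ for each $c\in\{1,\dots,q\}\setminus J_t$, and no others. The function

$$f(x)=\max_{1\le s\le k}\frac{\operatorname{top}_s(|x|)}{\operatorname{top}_s(y)}$$

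is a monotone symmetric norm with $f(y)=1$. Universality gives a partition into $k$ intervals whose diameter vector $x$ satisfies $\operatorname{top}_s(x)\le K\operatorname{top}_s(y)$ for every $s$.

*The contradiction.* Let $z_c$ count the intervals of diameter at least $\lambda_c$. Let $\mu_c$ be the sum of the entries of $y$ that are at least $\lambda_c$. Then $z_c\lambda_c\le K(\mu_c+z_c\lambda_{c+1})$, and so

$$z_c\le2K\mu_c/\lambda_c. \tag{3}$$

In particular, $z_0\le8K^2$. Every interval has diameter at most $2K$, and $4z_0<\Delta$. Some copy of $F_t$ is therefore met only by intervals of diameter less than $\lambda_0$. Those intervals lie inside that copy.

An interval of diameter $\lambda_c$ contains at most a fraction $1/n_c(t)$ of the copy. For $1\le c\le q$, the description of $y$ gives

$$\frac{\mu_c}{\lambda_c\,n_c(t)}\le 4KA^{1-3c}+\frac{m^2}{A}+\sum_{1\le i<c}m^2A^{3(i-c)}\le\frac{2}{m^2}.$$

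The middle term accounts for entries equal to $\lambda_c$. They occur only when $c\notin J_t$, in which case $n_c(t)=A^{4c}$.

By (3), the fraction of the copy that is covered, including singletons, is at most

$$\frac{4Kq}{m^2}+\frac{k}{A^{4q+4}}<1.$$

Here we used $q\le m$ and $m>32K^2$. This is a contradiction. ∎

### 6.2 Short Tours and Min-Diameter

**Theorem 3:** *For every integer $D\ge2$, there are a metric space with $n=D^{O(D)}$ points and a value of $k$ for which every tour at most twice as long as the shortest loses a factor greater than $D/4$ for min-diameter.*

**Proof:** Put $\Delta=(D+1)(D+4)$. Take a connected $2\Delta$-regular graph $G$ with girth greater than $4D$ and $k=D^{O(D)}$ vertices. Let $g_1,\dots,g_n$ be the vertex sequence of an Euler circuit, where $n=\Delta k$.

Form a graph $G'$ from a cycle $v_1,\dots,v_n$ of unit edges by joining each $v_i$ to $g_i$ with an edge of length 2. Give $V=\{v_1,\dots,v_n\}$ the shortest path metric of $G'$. The shortest tour has length $n$. Grouping the points by $g_i$ gives $k$ clusters of diameter at most 4.

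Every cycle of $G'$ projects to a nonempty closed trail of $G$, so it has length greater than $4D$. Let $I\subseteq V$ have diameter at most $D$. Shortest paths from one point of $I$ to the others form a tree $T_I$ with its leaves in $I$. Its paths have length at most $2D$, so they are shortest paths of $G'$. Thus $T_I$ has diameter at most $D$. If $|T_I|$ denotes its total length, every path through $I$ has length at least $2|T_I|-D$.

Suppose $T_I$ contains $m\ge|I|$ points of $V$, and its unit edges divide them into $c$ paths. Then $c\ge m/(D+1)$. If $c\ge2$, each of these paths is incident to its own edge of length 2. In all cases,

$$|T_I|\ge m+c-2\ge|I|\Big(1+\frac1{D+1}\Big)-2 .$$

A tour that splits into $k$ intervals of diameter at most $D$ therefore has length at least

$$2n\Big(1+\frac1{D+1}\Big)-k(D+4)=\Big(2+\frac1{D+1}\Big)n>2n.\qquad∎$$

## 7. Conclusion

A shortest tour need not reveal cluster structure, but a tour only slightly longer always does, up to a factor polynomial in the doubling dimension and in $1/\varepsilon$. The same tour works for every number of clusters and every monotone symmetric norm of their diameters. Giving up on shortness altogether cannot remove the polynomial dependence on the dimension.

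Three questions remain. The first is to find the correct exponents in Theorem 1. The second is whether min-sum-diameters alone admits nearly shortest tours with a ratio independent of the dimension; Theorem 3 rules this out for min-diameter. The third is to find suitable guarantees under the cluster size bounds allowed by Alpert and Kahng, which we have not treated.
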